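# Minimax one-round distributed principal component analysis with 2+ε moments and heterogeneous tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Bao and Zhang [arXiv:2010.06851] analyzed one-round distributed principal component analysis (PCA) under four moments with symmetric innovation, or six moments without it. We determine the minimax rate when each machine has its own moment order in $(2,4]$, sample size and covariance matrix, with no symmetry assumed. The rate is the root of one equation in which the contributions of the machines add. Under a local sample size condition that allows exponentially many machines, a polynomial-time algorithm attains it in one round with low-rank messages. A matching lower bound holds at every confidence level, even for estimators that see the pooled data. With four moments, the bound of Li, Bao and Zhang loses its effective-dimension factor, its arithmetic mean over machines becomes a harmonic mean, and its exponential tail becomes Gaussian.

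## 1. Introduction

Fan et al. (2019) [1] estimated a $K$-dimensional principal eigenspace from $N=mn$ sub-Gaussian observations on $m$ machines by averaging local spectral projectors. Li, Bao and Zhang (2020) [2] carried this method over to heavy tails, using the covariance estimators of Minsker (2018) [3] and Ke et al. (2019) [4]. Their main theorems bound the $\psi_1$-norm of the error by a multiple of
$$\Big(\frac1m\sum_{\ell=1}^m\bar d_\ell^{\,2}\kappa_\ell^2\Big)^{1/2}\sqrt{\frac KN}.\tag{1}$$
Here $\kappa_\ell$ is the ratio of a fourth-moment scale to the eigengap, and the effective dimension $\bar d_\ell$ can be as large as the ambient dimension. They require $n\gtrsim K\max_\ell\bar d_\ell^{\,2}\kappa_\ell^2$. Without symmetric innovation they also require six moments and $n\gtrsim\sum_\ell\bar d_\ell^{\,2}\kappa_\ell^2$, and they ask whether four moments suffice.

Later work has relaxed the tail assumptions by using more structure. He, Liu and Wang (2022) [5] and Cen, Yan and Cho (2026) [6] need no moments, but assume elliptical distributions. Li et al. (2025) [7] proved consistency without symmetry in a spiked model with independent innovations and six moments. In other directions, Chen et al. (2022) [8] lifted the restriction on $m$ through several communication rounds, and Charisopoulos and Damle (2022) [9] allowed arbitrary node failures. Li, Cai, Xia and Zhang (2024) [10] obtained rates of harmonic-mean type for private federated PCA in a spiked model. To our knowledge, the optimal one-round rate for general distributions without a fourth moment has not been determined.

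This paper finds that rate. For identical machines with $2\alpha$ moments, $1<\alpha\le2$, the minimax error at confidence $1-e^{-t}$ is of order
$$\kappa\sqrt K\Big(\frac{1+t/K}{N}\Big)^{1-1/\alpha}.\tag{2}$$
The difficulty is that truncation at the scale suited to one machine leaves a bias that averaging does not remove. Much larger observations must be retained, and these can overwhelm a local eigendecomposition.

We start from a Taylor expansion with independent factors, as in Koltchinskii and Li (2023) [11]. The new step is to damp each product in the expansion according to the combined size of its observations, so that a product pays for heavy tails only once. This grading is in the spirit of Smolyak's sparse grids [12]. The compression step adapts Wang et al. (2018) [13]. The aggregation step comes from Lugosi and Mendelson (2019) [14], Depersin and Lecué (2022) [15] and Hopkins, Li and Zhang (2020) [16]. The lower bound uses rare atoms, as Devroye et al. (2016) [17] and Cherapanamjeri et al. (2022) [18] did for mean estimation.

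Section 2 sets up the model and Section 3 describes the algorithm. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. The proofs are in Appendix A.

## 2. Notation and definitions

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Matrices carry the Frobenius inner product. For a symmetric matrix $B$, let $\Pi(B)$ be the projector onto its top $K$ eigenvectors. The target is $P=V_KV_K^T$, and the loss is $\rho(\widetilde V_K,V_K)=\|\widetilde V_K\widetilde V_K^T-P\|_F$. All constants, including those in $\lesssim$, are absolute. In particular, they do not depend on the moment orders.

**Definition 1.** Fix $\alpha_\ell\in(1,2]$ and $\sigma_\ell,\Delta_\ell>0$ for $\ell\in[m]$. Machine $\ell$ holds $n_\ell$ i.i.d. copies of a centered vector $X^{(\ell)}\in\mathbb R^d$ with covariance $\Sigma^{(\ell)}$, independently of the other machines. The model $\mathcal P$ consists of all such laws for which $\Pi(\Sigma^{(\ell)})=P$ is common to the machines and
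$$\big\|\mathbb E\,\|X^{(\ell)}\|_2^{2\alpha_\ell-2}X^{(\ell)}X^{(\ell)T}\big\|_2\le\sigma_\ell^{\alpha_\ell},\qquad \Delta_\ell^*:=\lambda_K(\Sigma^{(\ell)})-\lambda_{K+1}(\Sigma^{(\ell)})\ge\Delta_\ell .$$

The first quantity is the matrix moment $\|\mathbb E|XX^T|^{\alpha}\|_2$ used in [2, 3]. Put
$$N=\sum_\ell n_\ell,\qquad q_\ell=\frac{\alpha_\ell}{\alpha_\ell-1}\ge2,\qquad \kappa_\ell=\frac{\sigma_\ell}{\Delta_\ell},\qquad \bar d_\ell=1\vee\frac{\mathbb E\|X^{(\ell)}\|_2^{2\alpha_\ell}}{\sigma_\ell^{\alpha_\ell}} .$$
Since $K\sigma^\alpha\ge\mathbb E\|PX\|_2^{2\alpha}\ge(K\Delta)^\alpha$, the model is empty unless $\kappa_\ell\ge K^{1/q_\ell}$ for all $\ell$.

**Definition 2.** For $u>0$, let $\varepsilon(u)$ be the unique positive root $\varepsilon$ of
$$\sum_{\ell=1}^m n_\ell\,(\varepsilon/\kappa_\ell)^{q_\ell}=u .$$

*Symmetric innovation* [1] means that the law of $X$ is invariant under the sign change of each coordinate in an eigenbasis of $\Sigma$. We use only its consequence $X\overset d=(2P-I)X$.

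A *medoid* of a finite list is a member that minimizes the radius of a closed ball around it containing more than half of the list. If more than half of the list is within $\delta$ of a point, the medoid is within $3\delta$ of that point [19].

## 3. Robust distributed PCA algorithm

### 3.1. The local message

Consider a batch of $b$ observations on one machine, and drop the index $\ell$. Let $\eta=1/100$. For a target accuracy $\varepsilon\le\eta$, set
$$h=(\kappa/\eta)^q,\qquad \tau_s=2^{s(q-1)}\eta\Delta h,\qquad S=\lfloor\log_2(\eta/\varepsilon)\rfloor,\qquad r=2^{1-q/2}\le1 .$$
The *level* of $x\in\mathbb R^d$ is $s(x)=\min\{s\in\{0,1,\dots\}:\|x\|_2^2\le\tau_s\}$. Assume $b\ge4h\log_2(1/\varepsilon)$. The batch then contains disjoint index sets $\mathcal I_0,\dots,\mathcal I_{S+1}$ of sizes $b_j=\lceil h\vee 2^{-j-2}b\rceil$.

*Expansion.* Compute the pilot matrix
$$A=\frac1{b_0}\sum_{i\in\mathcal I_0}X_iX_i^T\,1_{\{s(X_i)=0\}}.$$
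If $\lambda_K(A)=\lambda_{K+1}(A)$, the message is zero. Otherwise let $\theta$ be the midpoint of these two eigenvalues, let $R(y)=(A-(\theta+\mathrm iy)I)^{-1}$, and define
$$T_k(\Theta_1,\dots,\Theta_k)=\frac{(-1)^k}{2\pi}\int_{\mathbb R}R(y)\Theta_1R(y)\cdots\Theta_kR(y)\,dy .$$
With a complex variable $\omega$, form the matrix polynomials
$$D_j(\omega)=\frac1{b_j}\sum_{i\in\mathcal I_j}\omega^{s(X_i)}X_iX_i^T1_{\{s(X_i)\le S\}}-A,\qquad F(\omega)=\sum_{k=1}^{S+1}T_k\big(D_1(\omega),\dots,D_k(\omega)\big).$$
Write $F(\omega)=\sum_sF_s\omega^s$. The coefficients are real because $R(-y)=\overline{R(y)}$. The coefficient $F_s$ collects the products whose levels sum to $s$.

*Damping.* Let $Y^0$ be the symmetric part of
$$\Pi(A)+\sum_{s\ge0}r^{2(s-S)_+}F_s .\tag{3}$$

*Compression.* Take an eigendecomposition $Y^0=\sum_j\mu_jz_jz_j^T$ with $|\mu_1|\ge|\mu_2|\ge\cdots$, and put $\Lambda=\sum_{j>2K}|\mu_j|$. Draw indices $j_1,\dots,j_K>2K$ independently with probabilities $|\mu_j|/\Lambda$. The message is
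$$Y=\sum_{j\le2K}\mu_jz_jz_j^T+\frac\Lambda K\sum_{i=1}^K\operatorname{sign}(\mu_{j_i})\,z_{j_i}z_{j_i}^T,$$
or $Y=Y^0$ if $\Lambda=0$. It has rank at most $3K$, so $3K(d+1)$ real numbers describe it.

### 3.2. Aggregation

The central server uses a version of the spectral filter in [16]. Given points $Z_1,\dots,Z_G$ in a Euclidean space, start with weights $a_i=1$ and repeat the following while $\sum_ia_i\ge3G/4$.

- Record the weighted mean $\bar Z_a$ and the top eigenvalue $\lambda_a$ of $\sum_ia_i(Z_i-\bar Z_a)^{\otimes2}$. Stop if $\lambda_a=0$.
- With $U$ a top unit eigenvector, put $x_i=\langle U,Z_i-\bar Z_a\rangle^2$ and multiply $a_i$ by $1-x_i/\max_{j:a_j>0}x_j$.

Each update sets a positive weight to zero, so there are at most $G$ updates. The output is the recorded mean with the smallest $\lambda_a$.

**Algorithm 1.** The inputs are the data, the parameters of $\mathcal P$ and $t\ge1$. Version A uses $u=1+t/K$, and version B uses $u=1+t$.

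1. Set $\varepsilon=\varepsilon(u)$, $w_\ell=n_\ell(\varepsilon/\kappa_\ell)^{q_\ell}/u$ and $M=\lceil C_0t\rceil$. The $w_\ell$ sum to one. Call machine $\ell$ *large* if $w_\ell\ge1/M$, and *small* otherwise.
2. Machine $\ell$ forms $B_\ell=1\vee\lfloor Mw_\ell\rfloor$ disjoint batches of size $\lfloor n_\ell/B_\ell\rfloor$, each with *share* $w_\ell/B_\ell$, and computes their messages. In version A it sends all of them. In version B it sends only their medoid, which the server uses in place of each one.
3. Each batch of a large machine is a group by itself. Small machines are packed greedily into groups of total share in $[1/M,2/M)$, and a remainder of share less than $1/M$ is ignored. Let $Z_1,\dots,Z_G$ be the share-weighted averages of the messages within the groups.
4. Apply the filter to $Z_1,\dots,Z_G$ and return the top $K$ eigenvectors $\widetilde V_K$ of its output.

Both versions use one round. Version A sends at most $m+M$ matrices in total, and version B sends one per machine. The integrands defining $T_k$ are rational functions with known poles, so $F$ can be computed by residues and interpolation in $\omega$. The algorithm therefore takes polynomially many arithmetic operations and eigendecompositions.

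## 4. Main results

### 4.1. Local estimation and aggregation

The first lemma is the main technical step. It gives a message whose bias matches the accuracy of the whole network, together with variance bounds that need no fourth moment.

**Lemma 1.** *In the setting of Section 3.1, let $\gamma=\Delta/\Delta^*$ and $v=\gamma^2\varepsilon^2\big(1+(\kappa/\varepsilon)^q/b\big)$. There is an event $\mathcal E$, determined by $A$, with*
$$\mathbb P(\mathcal E^c)\le16(\bar d\wedge h)\,e^{-b/(11h)},$$
*on which*
$$\|\mathbb E[Y|A]-P\|_F\lesssim\gamma\sqrt K\varepsilon,\qquad \mathbb E\big[\|Y-\mathbb E[Y|A]\|_F^2\,\big|\,A\big]\lesssim Kv,\qquad \sup_{\|U\|_F=1}\operatorname{Var}\big(\langle U,Y\rangle\,\big|\,A\big)\lesssim v .$$

The second lemma is known [15, 16]. We include a proof for the form of the filter used here.

**Lemma 2.** *Suppose that for every unit vector $U$, at most $G/100$ indices satisfy $|\langle U,Z_i-\mu\rangle|>\delta$. Then the output of the filter is within $50\delta$ of $\mu$.*

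### 4.2. Distributed estimation with 2+ε moments

**Theorem 1.** *There are absolute constants $C_0,C_1,C_2$ with the following property. Fix $t\ge1$ and a law in $\mathcal P$, and run either version of Algorithm 1. Suppose that for every $\ell$,*
$$n_\ell\ge(1+w_\ell t)(C_1\kappa_\ell)^{q_\ell}L_\ell,\qquad L_\ell:=\log\Big(e+\frac{m(\bar d_\ell\wedge n_\ell)}{\varepsilon}\Big).\tag{4}$$
*Put $\gamma=\max_\ell\Delta_\ell/\Delta_\ell^*\le1$. Then, with probability at least $1-e^{-t}$,*
$$\rho(\widetilde V_K,V_K)\le\begin{cases}C_2\gamma\sqrt K\,\varepsilon(1+t/K)&\text{for version A},\\[2pt] C_2\gamma\sqrt K\,\varepsilon(1+t)&\text{for version B}.\end{cases}$$
*The conclusion still holds if an adversary replaces up to $t$ of the observations.*

**Remark 1.** Since $\kappa_\ell\ge1$ and $q_\ell\ge2$, we have $\varepsilon\ge N^{-1/2}$ and hence $L_\ell\le3\log(eN)$. Thus the theorem is dimension-free. For identical machines, $\varepsilon(u)=\kappa(u/N)^{1/q}$, which gives (2). If moreover $t\le m$, every machine sends $O(Kd)$ numbers, and (4) follows from $n\ge(C\kappa)^q\log(eN)$.

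No estimator improves on version A by more than a constant factor, whatever its communication budget.

**Theorem 2.** *Let $d\ge2K$, $t\ge1$, and $\kappa_\ell\ge2K^{1/q_\ell}$ for all $\ell$. For every possibly randomized estimator $\widehat V_K$ based on all $N$ observations, there is a law in $\mathcal P$ under which*
$$\mathbb P\Big(\rho(\widehat V_K,V_K)\ge\frac{\sqrt K}{32}\big(1\wedge\varepsilon(1+t/K)\big)\Big)>e^{-t}.$$

**Remark 2.** The condition on $\kappa_\ell$ is within a factor of two of a necessary condition for $\mathcal P$ to be nonempty. Subject to (4), Theorems 1 and 2 therefore identify the minimax rate jointly in $K$, $t$ and all the parameters $(n_\ell,\alpha_\ell,\sigma_\ell,\Delta_\ell)$. Since $\varepsilon(cu)\le\sqrt c\,\varepsilon(u)$ for $c\ge1$, version B is also optimal when $K$ or $t$ is bounded.

**Remark 3.** When the machines share $(n,\alpha,\sigma)$, the eigengaps need not be known. Run the algorithm with the smallest common $\Delta$ that satisfies (4) with $3\log(eN)$ in place of $L_\ell$. If $\min_\ell\Delta_\ell^*\ge\Delta$, the factor $\gamma$ turns the bound for version A into (2) with $\kappa=\sigma/\min_\ell\Delta^*_\ell$.

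### 4.3. Distributed estimation with four moments

With four moments, one estimator serves all confidence levels. This permits a direct comparison with (1).

**Theorem 3.** *Let all $\alpha_\ell=2$, and put $H_\ell=n_\ell/\kappa_\ell^2$ and $H=\sum_\ell H_\ell$. Suppose that every machine with $H_\ell\ge H/(2m)$ satisfies*
$$H_\ell\ge C_3\big(\log m+\log^2(e\bar d_\ell)\big).\tag{5}$$
*There is a one-round estimator, using at most two matrices of rank at most $3K$ from each machine, such that*
$$\mathbb P\Big(\rho(\widetilde V_K,V_K)>C_4\sqrt{Kt/H}\Big)\le e^{-t}\qquad\text{for all }t\ge1 .$$
*Under symmetric innovation, such an estimator also exists when $\log m$ in (5) is replaced by $K$.*

**Remark 4.** For equal sample sizes, Theorem 3 gives
$$\|\rho\|_{\psi_1}\lesssim\|\rho\|_{\psi_2}\lesssim\Big(\frac1m\sum_{\ell=1}^m\kappa_\ell^{-2}\Big)^{-1/2}\sqrt{\frac KN}.$$
The last expression is smaller than (1) by a factor of at least $\min_\ell\bar d_\ell$.

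Up to constants, the hypotheses follow from those of either main theorem of [2]. In the symmetric case, [2] assumes $H_\ell\gtrsim K\bar d_\ell^{\,2}$. In the asymmetric case it assumes $\sum_\ell\bar d_\ell^{\,2}/H_\ell\lesssim1$. This gives $H_\ell\gtrsim\bar d_\ell^{\,2}$ and, by Cauchy–Schwarz, $H\gtrsim m^2$. Every machine with $H_\ell\ge H/(2m)$ then has $H_\ell\gtrsim m+\bar d_\ell^{\,2}$.

## 5. Examples

### 5.1. Equivalent marginal moments

Let the machines be identical, and suppose $(\mathbb E|x^TX|^p)^{1/p}\le c\,(x^T\Sigma x)^{1/2}$ for all $x$ and some $p\in(2,4]$. Put $r_\Sigma=\operatorname{tr}(\Sigma)/\lambda_1$. By the Hölder and Minkowski inequalities we may take $\alpha=p/2$ and $\sigma=c^2\lambda_1r_\Sigma^{1-2/p}$. Under (4), the error at constant confidence is at most a multiple of
$$c^2\,\frac{\lambda_1}{\Delta}\sqrt K\Big(\frac{r_\Sigma}{N}\Big)^{1-2/p}.$$
At $p=4$ this is the sub-Gaussian rate of [1], with no additional logarithm.

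### 5.2. Local truncation under four moments

Theorem 3 shows that four moments suffice for the rate sought in [2]. They do not suffice for the truncated algorithm of [2] with its prescribed threshold $\tau\asymp\sigma\sqrt n$.

Take $d=2$, $K=1$, $\tau\ge2$ and $c\in\{1,2\}$. Let $X=\pm\sqrt2e_1$ with probability $1/2$, let $X=\pm\sqrt{c\tau/2}\,(e_1+e_2)$ with probability $\tau^{-2}$, and let $X=0$ otherwise. The signs are uniform. Both laws have eigengap at least one and $\|\mathbb E|XX^T|^2\|_2\in[2,6]$.

The leading eigenvector makes the angle $\frac12\arctan(c/\tau)$ with $e_1$, so the two targets are at distance of order $1/\tau$. Yet $(1\wedge\tau/\|X\|_2^2)XX^T$ has the same law for both values of $c$. For $\tau\asymp\sqrt n$, one of the two laws therefore forces an error of order at least $n^{-1/2}$ with probability at least $1/2$, however large $m$ is.

## 6. Discussion

Under (4), one round of low-rank messages attains the pooled minimax rate for any mixture of moment orders in $(2,4]$. Two limitations remain. First, our procedures take the moment parameters as inputs. Outside the setting of Remark 3 they also take lower bounds on the eigengaps, which the algorithm of [2] does not need. Second, when $K$ is large and $t\max_\ell w_\ell\gg1$, version A sends several matrices from some machines. We do not know whether $O(Kd)$ numbers per machine attain the optimal rate in that range.

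## A. Appendix

We use two published results.

**Davis–Kahan** ([20], Theorem 2). For symmetric $B,B'$ with $\lambda_K(B)>\lambda_{K+1}(B)$,
$$\|\Pi(B')-\Pi(B)\|_F\le\frac{2\sqrt2\,\min\big(\sqrt K\|B'-B\|_2,\ \|B'-B\|_F\big)}{\lambda_K(B)-\lambda_{K+1}(B)} .$$

**Matrix Bernstein** ([21], Theorem 7.3.1). Let $\xi_i$ be independent centered symmetric matrices with $\|\xi_i\|_2\le\tau$ and $\sum_i\mathbb E\xi_i^2\preceq V$. Then
$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|_2\ge x\Big)\le\frac{8\operatorname{tr}V}{\|V\|_2}\exp\Big(-\frac{x^2/2}{\|V\|_2+\tau x/3}\Big).$$
This is stated in [21] for $x\ge\|V\|_2^{1/2}+\tau/3$. For smaller $x>0$ the right side exceeds one.

We record one consequence. On a single machine, let $A_\tau=n^{-1}\sum_{i\le n}X_iX_i^T1_{\{\|X_i\|_2^2\le\tau\}}$ and $\mu=\sigma^\alpha\tau^{1-\alpha}$. Then
$$\|\mathbb EA_\tau-\Sigma\|_2\le\mu,\qquad \mathbb P\big(\|A_\tau-\mathbb EA_\tau\|_2>\mu\big)\le8\Big(1+\big(\bar d\wedge\tfrac\tau\mu\big)\Big)e^{-3n\mu/(8\tau)}.\tag{6}$$
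The first bound follows from $1_{\{\|X\|_2^2>\tau\}}\le(\|X\|_2^2/\tau)^{\alpha-1}$. For the second, the matrix $\mathbb E\|X\|_2^2XX^T1_{\{\|X\|_2^2\le\tau\}}$ has norm at most $\mu\tau$ and trace at most $(\bar d\mu\tau)\wedge\tau^2$. Raise its top eigenvalue to $\mu\tau$, multiply by $n$ to obtain $V$, and take $x=n\mu$.

### A.1. Proof of Lemma 1

Since $(q-1)(\alpha-1)=1$, the thresholds satisfy
$$\sigma^\alpha\tau_s^{1-\alpha}=2^{-s}\eta\Delta,\qquad \sigma^\alpha\tau_s^{2-\alpha}=r^{-2s}\eta^2\Delta^2h .\tag{7}$$
Put $\Sigma_s=\mathbb EXX^T1_{\{s(X)=s\}}$ and $\mathcal E=\{\|A-\Sigma_0\|_2\le\eta\Delta\}$. The bound on $\mathbb P(\mathcal E^c)$ follows from (6) with $\tau=\tau_0$ and $b_0\ge b/4$.

From now on we condition on a value of $A$ in $\mathcal E$, and write $|\xi|_{L_2}=(\mathbb E|\xi|^2)^{1/2}$. We have $\|A-\Sigma\|_2\le2\eta\Delta$, so Weyl's inequality gives
$$g:=\tfrac12\big(\lambda_K(A)-\lambda_{K+1}(A)\big)\ge0.48\Delta^*,\qquad \beta:=4\eta\Delta/g\le\gamma/12 .$$

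**Step 1: multilinear bounds.** Let $\Theta_1,\dots,\Theta_k$ be independent bounded complex random matrices such that $\|\mathbb E\Theta_j^*\Theta_j\|_2$ and $\|\mathbb E\Theta_j\Theta_j^*\|_2$ are at most $(g\beta_j)^2$. We claim that $T=T_k(\Theta_1,\dots,\Theta_k)$ satisfies
$$\big|\|T\|_F\big|_{L_2}\le k\sqrt K\prod_j\beta_j,\qquad \big|\|T\|_*\big|_{L_2}\le kK\prod_j\beta_j .\tag{8}$$
If in addition some index $j_0$ satisfies $|\operatorname{tr}(U\Theta_{j_0})|_{L_2}\le g\beta_{j_0}\|U\|_F$ for all complex matrices $U$, then
$$|\operatorname{tr}(UT)|_{L_2}\le\|U\|_F\prod_j\beta_j .\tag{9}$$

Two facts are used. First, $\|R(y)\|_2\le(g^2+y^2)^{-1/2}$, so $\frac1{2\pi}\int\|R(y)\|_2^{k+1}dy\le\frac12g^{-k}$. Second, if $W$ is independent of $\Theta_j$, then multiplying $W$ by $\Theta_j$ on either side multiplies $\big|\|W\|_F\big|_{L_2}$ by at most $g\beta_j$.

Split each resolvent as $R\Pi(A)+R(I-\Pi(A))$. The product containing only factors $R(I-\Pi(A))$ is analytic in the closed lower half-plane and is $O(|y|^{-2})$. Its integral is therefore zero. Group the other products by the first position at which $R\Pi(A)$ occurs.

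This leaves $k+1$ terms of the form $W_1\Pi(A)W_2$, with $W_1$ and $W_2$ independent. Applying the second fact outward from $\|\Pi(A)\|_F=\sqrt K$ and integrating gives the first part of (8). The second part follows in the same way from
$$\|W_1\Pi(A)W_2\|_*\le\|W_1\Pi(A)\|_F\,\|\Pi(A)W_2\|_F$$
and independence.

For (9), use cyclicity to write the trace of $U$ times the integrand as $\operatorname{tr}(W\Theta_{j_0})$, with $W$ independent of $\Theta_{j_0}$. Apply the additional hypothesis given $W$, and then the second fact outward from $U$.

**Step 2: the factors.** All $D_j(\omega)$ have the same mean,
$$D(\omega)=\Sigma_0-A+\sum_{s=1}^S\omega^s\Sigma_s.$$
On $\{s(X)=s\ge1\}$ we have $2^s\le2(\|X\|_2^2/\tau_0)^{\alpha-1}$. Hence $\sum_{s\ge1}2^s\Sigma_s\preceq2\eta\Delta I$ by (7). Applying Cauchy–Schwarz to the bilinear form of $\sum_{s=1}^S\omega^s\Sigma_s$ gives
$$\|D(\omega)\|_2\le3\eta\Delta\le g\beta\qquad(|\omega|\le2).\tag{10}$$

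The second identity in (7) and $\|X\|_2^2\le\tau_{s(X)}$ give
$$\mathbb E\,r^{2s(X)}\|X\|_2^2XX^T\preceq\eta^2\Delta^2h\,I .$$
Let $|\omega|=r$ and $\Xi_j=D_j(\omega)-D(\omega)$. Using also $|X^TUX|^2\le\|X\|_2^2\,X^TU^*UX$, we obtain
$$\max\Big(\|\mathbb E\Xi_j^*\Xi_j\|_2,\ \|\mathbb E\Xi_j\Xi_j^*\|_2,\ \sup_{\|U\|_F=1}\mathbb E|\operatorname{tr}(U\Xi_j)|^2\Big)\le\frac{\eta^2\Delta^2h}{b_j}.$$
Since $b_j\ge2^{-j-2}b$, the matrix $\Xi_j$ satisfies both hypotheses of Step 1 with $\beta_j=5\gamma\eta\,2^{j/2}\sqrt{h/b}$. Since $b_j\ge h$, the two second-moment matrices of $D_j(\omega)$ have norm at most $10\eta^2\Delta^2$. Thus $D_j(\omega)$ satisfies the first hypothesis with $\beta_j=\beta$.

**Step 3: bias.** By independence,
$$f(\omega):=\mathbb EF(\omega)=\sum_{k=1}^{S+1}T_k\big(D(\omega),\dots,D(\omega)\big).$$
By (8) and (10), $\|f(\omega)\|_F\lesssim\gamma\sqrt K$ on $|\omega|=2$. Cauchy's estimate gives $\|\mathbb EF_s\|_F\lesssim2^{-s}\gamma\sqrt K$. The multipliers in (3) equal one for $s\le S$ and lie in $[0,1]$, so
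$$\Big\|\sum_sr^{2(s-S)_+}\mathbb EF_s-f(1)\Big\|_F\lesssim2^{-S}\gamma\sqrt K .$$

For real $x\ne0$ we have $1_{\{x>0\}}=\frac12+\frac1{2\pi}\,\mathrm{p.v.}\!\int(x-\mathrm iy)^{-1}dy$. Since $\|D(1)\|_2<g$, exactly $K$ eigenvalues of $A+D(1)$ exceed $\theta$, and none equals it. The Neumann series for its resolvent therefore gives
$$\Pi(A+D(1))=\Pi(A)+\sum_{k\ge1}T_k\big(D(1),\dots,D(1)\big).$$
By (8), the terms with $k>S+1$ have total Frobenius norm $\lesssim2^{-S}\gamma\sqrt K$.

Finally, $A+D(1)=\sum_{s\le S}\Sigma_s$ is within $2^{-S}\eta\Delta$ of $\Sigma$ in spectral norm, by (6) and (7). Davis–Kahan gives $\|\Pi(A+D(1))-P\|_F\lesssim2^{-S}\gamma\sqrt K$.

These three estimates also hold in nuclear norm with $K$ in place of $\sqrt K$. For the first two, use the second part of (8). For the third, the difference has rank at most $2K$. Symmetrization increases neither norm, and $2^{-S}\le200\varepsilon$. Hence
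$$\|\mathbb EY^0-P\|_F\lesssim\gamma\sqrt K\varepsilon,\qquad\|\mathbb EY^0-P\|_*\lesssim\gamma K\varepsilon .\tag{11}$$

**Step 4: variance.** Let $\nu$ be the probability measure on the unit circle with $\int\zeta^kd\nu=r^{|k|}$ for all integers $k$. It is given by the Poisson kernel if $r<1$, and is the point mass at $1$ if $r=1$. Since $r^{s-S}r^{|s-S|}=r^{2(s-S)_+}$,
$$\sum_sr^{2(s-S)_+}(F_s-\mathbb EF_s)=\int(r\zeta)^{-S}\big(F(r\zeta)-f(r\zeta)\big)\,d\nu(\zeta).\tag{12}$$
On $|\omega|=r$, multilinearity gives
$$F-f=\sum_{k=1}^{S+1}\sum_{j=1}^kT_k(D_1,\dots,D_{j-1},\Xi_j,D,\dots,D).$$
Apply (8) and (9) to each term, with the parameters from Step 2. The series $\sum_kk^22^{k/2}12^{1-k}$ converges. Moreover $2^{-S}\eta\ge\varepsilon$ and $q\ge2$, so
$$r^{-2S}\eta^2h=(2^{-S}\eta)^{2-q}\kappa^q\le\varepsilon^{2-q}\kappa^q .$$
Minkowski's inequality in (12) now shows that $\mathring Y=Y^0-\mathbb EY^0$ satisfies
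$$\mathbb E\|\mathring Y\|_*^2\lesssim K^2v,\qquad\mathbb E\|\mathring Y\|_F^2\lesssim Kv,\qquad\mathbb E\langle U,\mathring Y\rangle^2\lesssim v\|U\|_F^2 .\tag{13}$$

**Step 5: compression.** Put $a=\|Y^0-P\|_*$. By (11) and (13), $\mathbb Ea^2\lesssim K^2v$. Since $P$ has rank $K$, Weyl's inequality bounds $|\mu_{K+j}|$ by the $j$-th singular value of $Y^0-P$. Hence $\Lambda\le a$, and $|\mu_j|\le a/K$ for $j>2K$.

Given $Y^0$, the message $Y$ has mean $Y^0$, and
$$\mathbb E\big[\|Y-Y^0\|_F^2\,\big|\,Y^0\big]\le\frac{a^2}K,\qquad \operatorname{Var}\big(\langle U,Y\rangle\,\big|\,Y^0\big)\le\frac\Lambda K\sum_{j>2K}|\mu_j|(z_j^TUz_j)^2\le\frac{a^2}{K^2}\|U\|_F^2 .$$
Together with (11) and (13), this proves the lemma. ∎

### A.2. Proof of Lemma 2

Let $\Gamma\succeq0$ have trace one, and let $\xi\sim N(0,\Gamma)$. Suppose $\langle\Gamma,(Z_i-\mu)^{\otimes2}\rangle>100\delta^2$. Then each of the events $|\langle\xi,Z_i-\mu\rangle|>2\delta$ and $\|\xi\|\le2$ has probability at least $3/4$. So $|\langle\xi,Z_i-\mu\rangle|>\delta\|\xi\|$ with probability at least $1/2$. By the hypothesis, there are at most $G/50$ such indices $i$.

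The minimax theorem now provides $c\in[0,1]^G$ with
$$\sum_i(1-c_i)\le G/50,\qquad\sum_ic_i\langle U,Z_i-\mu\rangle^2\le100G\delta^2\quad\text{for all unit }U.$$
For any recorded weights $a$, we have $\sum_ia_ic_i\ge G/2$ and
$$(\bar Z_a-\mu)\sum_ia_ic_i=\sum_ia_ic_i(Z_i-\mu)+\sum_ia_i(1-c_i)(Z_i-\bar Z_a).$$
By Cauchy–Schwarz, the right side has norm at most $10G\delta+\sqrt{G\lambda_a/50}$. Therefore
$$G\|\bar Z_a-\mu\|^2\le800G\delta^2+0.16\lambda_a .\tag{14}$$

If $\lambda_a>10^4G\delta^2$, then (14) yields
$$\sum_ia_ic_ix_i\le200G\delta^2+2G\|\bar Z_a-\mu\|^2\le\frac{\lambda_a}2=\frac12\sum_ia_ix_i .$$
Such an update decreases $\sum_ia_i$ by at most twice the decrease in $\sum_ia_i(1-c_i)$. These updates remove total weight at most $G/25$. The filter therefore cannot stop before recording some $\lambda_a\le10^4G\delta^2$, and (14) gives the result. ∎

### A.3. Proof of Theorem 1

We choose $C_0$ large, and then $C_1$ large in terms of $C_0$.

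Multiplying (4) by $(\varepsilon/\kappa_\ell)^{q_\ell}$ gives $w_\ell u\ge(1+w_\ell t)(C_1\varepsilon)^{q_\ell}$. Since $w_\ell u\le1+w_\ell t$, it follows that $\varepsilon\le1/C_1\le\eta$. Also $B_\ell\le2C_0(1+w_\ell t)$, so each batch of machine $\ell$ has size
$$b\ge\frac{n_\ell}{2B_\ell}\ge\frac{(C_1\eta)^2}{4C_0}\,h_\ell L_\ell .$$
In particular $h_\ell\le n_\ell$. Lemma 1 thus applies to every batch, with $\mathbb P(\mathcal E^c)\le1/(800m)$.

A batch with share $p$ has $(\kappa_\ell/\varepsilon)^{q_\ell}/b\le2/(pu)$ and $pu\le2(1+t)/M\le1$. Its variance parameter in Lemma 1 is therefore at most $3\gamma^2\varepsilon^2/(pu)$. Every group has total share in $[1/M,2/M)$ and contains at most $m$ batches. The ignored share is less than $1/M$, so $M/3\le G\le M$.

Consider first the $Z_i$ formed from uncorrupted data, before any medoid replacement. They are independent. Call a group *good* if $\mathcal E$ holds for all its batches, which has probability at least $1-1/800$. Condition on all pilots and write $\mathring Z_i=Z_i-\mathbb EZ_i$. For a good group, summing the variances of its batches gives
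$$\|\mathbb EZ_i-P\|_F\lesssim\gamma\sqrt K\varepsilon,\qquad\mathbb E\|\mathring Z_i\|_F^2\le K\bar v,\qquad\sup_{\|U\|_F=1}\mathbb E\langle U,\mathring Z_i\rangle^2\le\bar v,\tag{15}$$
where $\bar v=C\gamma^2\varepsilon^2M/u$.

*Version A.* We follow the argument of [14]. Put $\delta_0=400\big(\sqrt{\bar v}+4\sqrt{K\bar v/G}\big)$ and
$$\Psi=\sup_{\|U\|_F=1}\ \sum_{i\text{ good}}\big(1\wedge|\langle U,\mathring Z_i\rangle|/\delta_0\big).$$
Symmetrization, contraction and (15) give
$$\mathbb E\Psi\le\frac{G\sqrt{\bar v}+4\sqrt{GK\bar v}}{\delta_0}=\frac G{400}.$$
By the bounded differences inequality, $\Psi\le G/200$ except with probability $e^{-cG}$. By Hoeffding's inequality over the pilots, at most $G/400$ groups are not good, except with probability $e^{-cG}$. The adversary changes at most $t\le G/400$ groups.

For large $C_0$ we have $2e^{-cG}\le e^{-t}$. Hence, with probability at least $1-e^{-t}$, Lemma 2 applies with $\mu=P$ and
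$$\delta=\delta_0+C\gamma\sqrt K\varepsilon\lesssim\gamma\varepsilon\Big(\sqrt{\frac{t+K}{u}}+\sqrt K\Big)=2\gamma\sqrt K\varepsilon .$$

*Version B.* Now $M/u\lesssim1$. By (15) and Markov's inequality, there is $\delta\lesssim\gamma\sqrt K\varepsilon$ such that each $Z_i$ is farther than $\delta$ from $P$ with unconditional probability at most $1/400$. Take $C_0$ large enough that $t\le G/800$. Hoeffding's inequality then shows that, with probability at least $1-e^{-t}$, at most $G/200$ of the $Z_i$ are this far after corruption.

A machine's medoid can be farther than $3\delta$ from $P$ only if at least half of its messages are farther than $\delta$. After the replacement, at most $G/100$ of the $Z_i$ are therefore farther than $3\delta$, and Lemma 2 applies.

In both versions the output $\widetilde\Sigma$ of the filter satisfies $\|\widetilde\Sigma-P\|_F\lesssim\gamma\sqrt K\varepsilon$. Since $\Pi(\widetilde\Sigma)$ is a nearest rank-$K$ projector to $\widetilde\Sigma$, we conclude that $\rho(\widetilde V_K,V_K)\le2\|\widetilde\Sigma-P\|_F$. ∎

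### A.4. Proof of Theorem 2

Put $a=\big(1\wedge\varepsilon(1+t/K)\big)/16$ and
$$\tau_\ell=\sigma_\ell\Big(\frac{\kappa_\ell}{4a}\Big)^{q_\ell-1},\qquad\pi_\ell=\frac K2\Big(\frac{4a}{\kappa_\ell}\Big)^{q_\ell}\le\frac18 .$$
For $\vartheta\in\{-1,1\}^K$, generate $X^{(\ell)}$ by drawing a uniform index $j\in[K]$ and a uniform sign, and setting
$$X^{(\ell)}=\begin{cases}\pm\sqrt{2K\Delta_\ell}\;e_j&\text{with probability }1/2,\\ \pm\sqrt{\tau_\ell/2}\;(e_j+\vartheta_je_{K+j})&\text{with probability }\pi_\ell,\\0&\text{otherwise.}\end{cases}$$
Call observations of the second kind *rare*.

We have $\pi_\ell\tau_\ell=2Ka\Delta_\ell$. The covariance is block diagonal, and its nonzero blocks, on the planes spanned by $e_j$ and $e_{K+j}$, are
$$\Delta_\ell\begin{pmatrix}1+a&\vartheta_ja\\\vartheta_ja&a\end{pmatrix}.$$
The eigengap is $\Delta_\ell\sqrt{1+4a^2}$, and the top projector $P_\vartheta$ does not depend on $\ell$. The matrix moment is at most
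$$(2K\Delta_\ell)^{\alpha_\ell-1}\Delta_\ell+2a\Delta_\ell\tau_\ell^{\alpha_\ell-1}\le\tfrac12\sigma_\ell^{\alpha_\ell}+\tfrac12\sigma_\ell^{\alpha_\ell},$$
where the first term uses $\kappa_\ell\ge2K^{1/q_\ell}$. All these laws thus belong to $\mathcal P$.

Changing $\vartheta_j$ only reverses the sign of two entries of $P_\vartheta$, each of modulus $a/\sqrt{1+4a^2}$. Consequently
$$\|P_\vartheta-P_{\vartheta'}\|_F\ge a\sqrt K\quad\text{if $\vartheta$ and $\vartheta'$ differ in at least $K/2$ places.}\tag{16}$$

By Definition 2 and $q_\ell\ge2$, the expected number of rare observations is $\sum_\ell n_\ell\pi_\ell\le(K+t)/32$. Let $\mathcal A$ be the event that there are at most $K/2$ of them. If $t\le K$, Markov's inequality gives $\mathbb P(\mathcal A)\ge7/8$. If $t>K$, then $\mathbb P(\mathcal A)\ge\prod_\ell(1-\pi_\ell)^{n_\ell}\ge e^{-t/8}$. In both cases $\mathbb P(\mathcal A)>2e^{-t}$.

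Now draw $\vartheta$ uniformly. On $\mathcal A$, at least $K/2$ indices $j$ appear in no rare observation. Reversing all the corresponding signs preserves the posterior law of $\vartheta$. By (16), any estimator has error at least $a\sqrt K/2$ with posterior probability at least $1/2$. Its error is therefore at least $a\sqrt K/2$ with probability greater than $e^{-t}$ on average over $\vartheta$, and hence for some $\vartheta$. ∎

### A.5. Proof of Theorem 3

Discard the machines with $H_\ell<H/(2m)$. This loses at most half of $H$. We keep the symbol $H$ for the remaining total, so that $H\le2mH_\ell$ for every remaining machine.

**Step 1: selection among confidence levels.** We use Lepski's method [22]. Suppose estimators $W^{(x)}$, $x\in\{1,2,4,\dots\}$, satisfy $\mathbb P(\|W^{(x)}-P\|_F>a\sqrt x)\le e^{-x}$ for a known $a$. We may take $W^{(x)}=0$ once $a\sqrt x\ge\sqrt K$, so only finitely many are needed.

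Let $W$ be the estimator with the smallest index $x$ such that $\|W^{(x)}-W^{(x')}\|_F\le2a\sqrt{x'}$ for all $x'>x$. Fix a dyadic $x$. With probability at least $1-2e^{-x}$, all estimators of index at least $x$ obey their bounds. On that event the selected index is at most $x$, and $\|W-P\|_F\le3a\sqrt x$. Choosing $x\in[2t,4t)$ gives
$$\mathbb P\big(\|W-P\|_F>6a\sqrt t\big)\le e^{-t}\qquad(t\ge1).$$

**Step 2: the two messages.** Machine $\ell$ constructs $W^{(x)}$ from its own data as follows.

For $x\le\sqrt{H_\ell}$, it runs version B of Algorithm 1 with one machine and $t=x$, and takes the resulting projector. Condition (4) holds because (5) implies $\sqrt{H_\ell}\ge2C_1^2\log(e+\bar d_\ell\sqrt{H_\ell})$ for large $C_3$.

For $x>\sqrt{H_\ell}$, it takes $\Pi(A_\tau)$ with $\tau=\sigma_\ell\sqrt{n_\ell/(6x)}$. By (6), $\|A_\tau-\Sigma^{(\ell)}\|_2\le5\sigma_\ell\sqrt{x/n_\ell}$ except with probability $16\bar d_\ell e^{-2x}\le e^{-x}$.

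Theorem 1, Davis–Kahan and Step 1 now give a matrix $W_\ell$ of rank at most $K$ with
$$\mathbb P\big(\|W_\ell-P\|_F>C\sqrt{Kx/H_\ell}\big)\le e^{-x}\qquad(x\ge1).\tag{17}$$
The term $\log m$ in (5) has not been used so far.

The machine sends $W_\ell$ together with the message $Y_\ell$ of Section 3.1 for $b=n_\ell$ and $\varepsilon=H^{-1/2}$. By (5) and $H\le2mH_\ell$, Lemma 1 applies to $Y_\ell$ with $v\le2/H_\ell$ and $\mathbb P(\mathcal E^c)\le1/(800m)$.

**Step 3: the server.** For a dyadic $x$, put $M=\lceil C_0x\rceil$ and $w_\ell=H_\ell/H$, and form groups as in Algorithm 1. A group of small machines contributes the weighted average of its $Y_\ell$. A large machine contributes $B_\ell$ copies of $W_\ell$.

Call an entry of this list *far* if its distance from $P$ exceeds $\delta=C\sqrt{KM/H}$, with $C$ large. By Lemma 1 and Markov's inequality, the entry of a group of small machines is far with probability at most $1/400\le e^{-5}$. By (17) and $B_\ell/H_\ell\le M/H$, the entries of a large machine are far with probability at most $e^{-5B_\ell}$.

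These contributions are independent. The number $Q$ of far entries thus satisfies $\mathbb Ee^Q\le(1+e^{-4})^G$, and so
$$\mathbb P(Q\ge G/2)\le e^{-G/3}\le e^{-x}.$$
The medoid of the list is therefore within $3\delta\lesssim\sqrt{Kx/H}$ of $P$ with probability at least $1-e^{-x}$. The messages do not depend on $x$, so the server can apply Step 1 to these medoids. Taking the top $K$ eigenvectors of the result proves the first assertion.

**Step 4: symmetric innovation.** Let each machine apply an independent Haar orthogonal matrix to its data before computing $W_\ell$, and undo it afterwards. Bound (17) is unchanged. With $O=2P-I$, symmetry and Haar invariance give $W_\ell\overset d=OW_\ell O$. Hence $\mathbb EW_\ell$ commutes with $P$. By (17) and $H_\ell\ge C_3K$, we also have $\|\mathbb EW_\ell-P\|_2\le1/4$.

Let $\bar W$ be the weighted average of the $W_\ell$ in a group of small machines. Then $\Pi(\mathbb E\bar W)=P$, and the eigengap of $\mathbb E\bar W$ is at least $1/2$. Davis–Kahan, independence and (17) give
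$$\mathbb E\|\Pi(\bar W)-P\|_F^2\lesssim\mathbb E\|\bar W-\mathbb E\bar W\|_F^2\lesssim KM/H .$$
Step 3 now applies with $\Pi(\bar W)$ as the group's entry. The messages $Y_\ell$ are not needed, and neither is the term $\log m$ in (5). ∎
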